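# Limits of Density-Based Leverage Score Approximation in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method speeds up kernel ridge regression (KRR) by keeping a few columns of the kernel matrix, ideally drawn according to their statistical leverage scores. Chen and Yang (2021) showed that, for Matérn kernels and regular designs, these scores can be computed from a density estimate at each input. In this work, we determine how far that approach extends to arbitrary designs in dimension $d\ge2$. We allow any column selector that sees the mass of balls around every input, up to a small relative error. For smoothness $\nu\le1$, this information matches exact leverage scores up to logarithmic factors. For $\nu>1$, the minimax number of columns for spectral approximation is
$$\Theta\big(d_{stat}^{\,1-\gamma}\lambda^{-\gamma}\log d_{stat}\big),\qquad \gamma=\frac d{d+2}\Big(1-\frac1\nu\Big),$$
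where $d_{stat}$ is the statistical dimension and $\lambda$ the regularization parameter. Adding all local moments of degree at most $2k$ moves the threshold to $\nu=k+1$, and we find the exact order there too. A polynomial loss persists for the prediction risk and, for $k=0$, when the masses are known exactly.

## 1 Introduction

Kernel ridge regression on $n$ inputs requires solving a linear system in the $n$-by-$n$ kernel matrix $K_n$. The Nyström method replaces $K_n$ by an approximation built from $m$ of its columns and takes $O(nm^2)$ time, so its cost depends on how well the columns are chosen. Uniform sampling works with $O(\lambda^{-1}\log d_{stat})$ columns. Sampling by *statistical leverage scores* works with $O(d_{stat}\log d_{stat})$, which is far smaller for smooth kernels, but these scores are themselves expensive to compute.

### 1.1 Related Works

The guarantees above were developed by Bach (2013), Alaoui and Mahoney (2015), and Musco and Musco (2017). The last paper and Rudi et al. (2018) approximate the scores by repeatedly solving smaller kernel problems.

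A cheaper route starts from the equivalent kernel of Silverman (1984). Pauwels et al. (2018) proved that Matérn leverage scores are asymptotically a power of the input density, and suggested obtaining them by density estimation. Chen and Yang (2021) gave a nearly linear time algorithm of this kind. Their formula has a relative error bound of order $\tau h^{-d}+h$ at interior points. Here $h=\lambda^{1/(2\nu+d)}$, and $\tau$ is the Kolmogorov distance from the design to a law with Lipschitz density. This leaves open whether a better formula, adaptive bandwidths or higher-order corrections could remove the need for a regular design.

Existing Nyström lower bounds concern either arbitrary column subsets (Wang and Zhang, 2013; Dereziński et al., 2020) or particular rules such as uniform and greedy selection (Chen et al., 2022). We know of none for the class of density-based methods.

### 1.2 Our Contribution

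We consider all selectors that learn about the design through its local moments of degree at most $2k$ around each input. The case $k=0$ contains density-based sampling, and $k=1$ adds local means and covariances. For $\nu>k+1$, we prove that the minimax number of columns over designs with $d_{stat}\le D$ has order
$$D^{1-\gamma}\lambda^{-\gamma}\log D,\qquad \gamma=\frac{d}{d+2k+2}\Big(1-\frac{k+1}{\nu}\Big).\tag{1}$$
This is a weighted geometric mean of the budgets for leverage sampling and uniform sampling. For $\nu\le k+1$, only logarithmic factors are lost. Thus a density-based method can keep a near-optimal Nyström guarantee without design assumptions if and only if $\nu\le1$.

Several ingredients are classical. A point lying off a hyperplane that contains the other data has full leverage in linear regression (see Hoaglin and Welsch, 1978, for this diagnostic). Our upper bound uses the adaptive polynomial approximation of Birman and Solomyak (1967). The case $\nu<1$ has a noiseless counterpart in the local nondeterminism of Pitt (1978). Our contribution is a construction that hides high-leverage points from all low-order local moments, together with the matching bounds (1).

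## 2 Background and Problem Formulation

This section fixes the notation, recalls the Nyström method, and defines the class of selectors that we study.

### 2.1 Matérn kernels and leverage scores

Let $\alpha=\nu+d/2$, and let $K$ be the Matérn kernel with spectral density $(1+|\xi|^2)^{-\alpha}$. Its reproducing kernel Hilbert space $\mathbb H$ has norm
$$\|f\|_{\mathbb H}^2=\int|\mathscr F[f](\xi)|^2(1+|\xi|^2)^\alpha\,d\xi .$$
Other variances and length scales amount to rescaling $\lambda$ and the inputs. We write $K_x=K(\cdot,x)$, and $B(x,r)$ for a closed ball.

For a finitely supported probability measure $\mu$, put $\Sigma=\int K_x\otimes K_x\,d\mu$ and
$$G_\mu(x)=\langle K_x,(\Sigma+\lambda)^{-1}K_x\rangle_{\mathbb H}=\sup_{f\ne0}\frac{f(x)^2}{\int f^2d\mu+\lambda\|f\|_{\mathbb H}^2}.$$
Let $\mu_n$ be the empirical measure of a design $x_1,\dots,x_n\in\mathbb R^d$, in which points may repeat. The leverage scores are $G_{\mu_n}(x_i)/n$, and their sum is $d_{stat}=\operatorname{Tr}K_n(K_n+n\lambda I)^{-1}$. We set $\|f\|_n^2=\int f^2d\mu_n$.

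### 2.2 Nyström methods

A set $S\subset[n]$ gives the approximation $L_n=K_{[n],S}K_{S,S}^\dagger K_{S,[n]}$. This is the Gram matrix of the projections of the $K_{x_i}$ onto $\mathbb H_S=\operatorname{span}\{K_{x_i}:i\in S\}$. Hence
$$n^{-1}\|K_n-L_n\|=\sup\{\|f\|_n^2:\ \|f\|_{\mathbb H}\le1,\ f(x_i)=0\text{ for all }i\in S\}.\tag{2}$$
We use the criterion of Musco and Musco (2017) and say that $S$ *succeeds* if $\|K_n-L_n\|\le n\lambda$.

For regression, let $y_i=f^*(x_i)+e_i$. The errors are independent, have mean zero and variance $\sigma^2$, and are independent of the design and of $S$. The estimators $\hat f$ and $\hat f_S$ minimize $n^{-1}\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathbb H}^2$ over $\mathbb H$ and $\mathbb H_S$, respectively. The fitted values of $\hat f_S$ are $L_n(L_n+n\lambda I)^{-1}y$. The in-sample risk is $R_n(f)=\mathbb E_e\|f-f^*\|_n^2$.

### 2.3 Selectors based on local moments

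Let $\mathcal P_k$ be the polynomials of degree at most $k$. The local moments of degree at most $2k$ are encoded by the quadratic forms
$$\Gamma^\mu_{x,r}(Q)=\int_{B(x,r)}Q(y-x)^2\,d\mu(y),\qquad Q\in\mathcal P_k .$$
Fix an accuracy $\varepsilon\in[0,1]$ and a range $r_0\in[1,\infty]$. A *valid report* for $x_i$ is a family of quadratic forms $\widetilde\Gamma_{i,r}$ with
$$(1+\varepsilon)^{-1}\Gamma^{\mu_n}_{x_i,r}\le\widetilde\Gamma_{i,r}\le(1+\varepsilon)\Gamma^{\mu_n}_{x_i,r}\qquad\text{for all }0<r\le r_0 .$$

A *selector of order $k$ with budget $m$* is any randomized map from the list of all $n$ reports to a set $S$ of size at most $m$. It may know every parameter and use unlimited computation. Let $m_k^*$ be the least budget with which some selector succeeds with probability at least $1/2$, for all designs of size $n$ with $d_{stat}\le D$ and all valid reports.

For $k=0$, a report lists the masses of balls around $x_i$. A kernel density estimate with a continuous, nonincreasing radial kernel is a positive mixture of such masses. Its tail beyond $r_0$ is negligible once $r_0$ is large, and none of our constants depends on $r_0$. Order zero therefore covers the algorithm of Chen and Yang, whose density estimates are computed to a relative tolerance. It also covers any change to their formula, any combination of bandwidths, and dependent sampling.

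## 3 Sharp Limits via Folded Grids

We first explain the hard design, then give a sampler that matches it, and finally state the theorems. Throughout, $s=k+1$.

### 3.1 The hard design and a heuristic derivation

Take $k=0$, and consider a grid of $M$ points with total mass $1/D$ in a ball of radius $R$. If $R^{2\nu}\approx D\lambda$, the whole grid contributes $O(1)$ to $d_{stat}$. Its spacing is $\rho\approx RM^{-1/d}$.

Choose a grid point $x$, and rotate each of the other points about $x$ onto a hyperplane at distance $\rho$ from $x$. No distance from $x$ changes. However, a smoothly truncated affine function now vanishes on all the data except $x$, where it equals $\rho$. By (2), the point $x$ must be selected once $\rho^2/(DM)\gtrsim\lambda$, which allows $M\approx(D\lambda)^{-\gamma}$.

We use about $D$ folded grids and $D$ ordinary ones. The selector must then find $D$ indispensable points among $DM$ points that look alike, which takes about $DM\log D$ draws.

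For general $k$, we fold onto the $s$ hyperplanes on which $\operatorname{Im}(y_1+\mathrm iy_2)^s$ vanishes. Averaging over $2s$ equally spaced angles is exact for trigonometric polynomials of degree below $2s$, so this fold is almost invisible to moments of degree $2k$.

### 3.2 A matching sampler

For $0<r\le1$, let
$$\omega(r)=\begin{cases}r^{2s},&\nu>s,\\ r^{2s}\log(2/r),&\nu=s,\\ r^{2\nu},&\nu<s.\end{cases}$$

**Algorithm 1.**

1. For each $i$, let $r_i$ be the largest $r\in\{1,\frac12,\frac14,\dots\}$ with $\widetilde\Gamma_{i,r}(1)\,\omega(r)\le\lambda$.
2. Define $u_i$ by $1/u_i=\max\big\{\lambda,\ \min\{\widetilde\Gamma_{i,r_i}(Q):Q\in\mathcal P_k,\ Q(0)=1\}\big\}$.
3. Draw $m$ indices independently, with probabilities proportional to $u_i$.

For $k=0$, the score $u_i$ is the reciprocal mass of an adaptively chosen ball, capped at $1/\lambda$.

### 3.3 Theoretical results

Unless stated otherwise, constants $c,C>0$ depend only on $(d,\nu,k,\varepsilon)$. The exponent $\gamma$ is defined in (1).

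**Theorem 1 (Lower bound).** *Let $d\ge2$, $\nu>k+1$, $\varepsilon>0$ and $r_0<\infty$. Suppose that*
$$C\le D\le1/\lambda,\qquad n\ge C\lambda^{-1}\log(1/\lambda).\tag{3}$$
*There are a distribution $\mu$ and a rule for producing valid reports with the following property. If the design is i.i.d. from $\mu$, then for every selector of order $k$ with budget $m\le cD^{1-\gamma}\lambda^{-\gamma}\log D$,*
$$\mathbb P\big(d_{stat}\le D\ \text{ and }\ \|K_n-L_n\|>n\lambda\big)\ge3/5 .$$

The constants depend polynomially on $1/\varepsilon$, so an inverse polylogarithmic accuracy leaves the exponent unchanged.

**Theorem 2 (Upper bound).** *Let $2\le D\le1/\lambda$ and $0<\delta<1$. For every design with $d_{stat}\le D$ and all valid reports, Algorithm 1 succeeds with probability at least $1-\delta$ if*
$$m\ge C\log(D/\delta)\cdot\begin{cases}D^{1-\gamma}\lambda^{-\gamma},&\nu>k+1,\\ D\log^2(1/\lambda),&\nu=k+1,\\ D\log(1/\lambda),&\nu<k+1.\end{cases}$$
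*In particular, $m_k^*\asymp D^{1-\gamma}\lambda^{-\gamma}\log D$ under the conditions of Theorem 1.*

A poor spectral approximation need not give a poor regression estimator. The next result shows that the loss also occurs in the risk. It holds on a bounded domain, at the minimax choice of $\lambda$, and with reports at every radius.

**Theorem 3 (Prediction risk).** *Let $d\ge2$, $\nu>k+1$, $\varepsilon>0$ and $r_0\le\infty$. Fix $\sigma$, and put*
$$\lambda=n^{-2\alpha/(2\alpha+d)},\qquad m_0=\lambda^{-d/(d+2k+2)}.$$

*(a) For large $n$, every design in $B(0,1)$ and every $f^*$, Algorithm 1 with $m\ge Cm_0\log(n/\delta)$ gives $R_n(\hat f_S)\le4R_n(\hat f)$ with probability at least $1-\delta$.*

*(b) There is a fixed $f^*\in C_c^\infty(\mathbb R^d)$ with the following property. For every $T\ge1$ there is $c_T>0$ such that, for all large $n$, some i.i.d. design in $B(0,1)$ with valid reports forces*
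$$\mathbb P\big(R_n(\hat f_S)\ge T\,R_n(\hat f)\big)\ge3/5$$
*for every selector of order $k$ with budget $m\le c_Tm_0$.*

Finally, the threshold $\nu=1$ does not depend on errors in the reports. When $k=0$ and $\varepsilon=0$, the selector knows the exact sorted list of distances from each input to its neighbours within $r_0$.

**Theorem 4 (Exact reports).** *Let $d\ge2$, $\nu>1$, $k=0$, $\varepsilon=0$ and $r_0<\infty$. Put $\gamma_p=\frac p{p+2}(1-\frac1\nu)$. Under (3),*
$$m_0^*\ge cD\log D\cdot\max\Big\{(D\lambda)^{-\gamma_{\lfloor d/2\rfloor}},\ \min\{D,(D\lambda)^{-\gamma_d}\}\Big\}.$$
*In particular, (1) remains the exact order whenever $D\ge\lambda^{-\gamma/(1+\gamma)}$.*

Our hard designs are discrete and depend on $\lambda$. They limit what can be proved without design regularity, and do not conflict with the error bound of Chen and Yang in the regime $\tau h^{-d}\to0$.

## 4 Examples

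The table evaluates our bounds for designs in the unit ball of $\mathbb R^3$, with $\lambda$ as in Theorem 3. An entry $a$ means that $n^a$ columns suffice to preserve the risk, up to logarithmic factors. Bold entries exceed the leverage score budget and are necessary by Theorem 3.

| Information | $\nu=1/2$ | $\nu=1$ | $\nu=3/2$ | $\nu=5/2$ | $\nu\to\infty$ |
|---|---|---|---|---|---|
| Exact leverage scores | 3/7 | 3/8 | 1/3 | 3/11 | 0 |
| Density ($k=0$) | 3/7 | 3/8 | **2/5** | **24/55** | **3/5** |
| Local covariance ($k=1$) | 3/7 | 3/8 | 1/3 | **24/77** | **3/7** |

Beyond $\nu=1$, a smoother kernel lowers the budget for leverage sampling but raises it for the best density-based method. The real-data experiments of Chen and Yang use $\nu=1/2$, where densities suffice for every design. Their synthetic KRR experiment uses $d=3$, $\nu=3/2$ and order $n^{1/3}$ columns. With those parameters, a guarantee for all designs requires order $n^{2/5}$.

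## 5 Conclusion and future work

Local moments of degree $2k$ can replace Matérn leverage scores on arbitrary designs, up to logarithmic factors, exactly when $\nu\le k+1$. Above that threshold, (1) gives the required number of columns up to constants.

We have not treated $d=1$ or found the exact logarithmic factors for $\nu\le k+1$. The exponent for exact reports and small $D$ is also open. It would be useful to know how the exponent changes when the design density is Lipschitz but not bounded below.

---

The appendix has three parts. Section A collects estimates on leverage scores and sampling. Section B constructs the folded grids and compares their local moments. Section C proves the four theorems.

## A USEFUL FACTS

### A.1 Local Bounds on Leverage Scores

For $x\in\operatorname{supp}\mu$, let $\kappa_r(x)=1/\min\{\Gamma^\mu_{x,r}(Q):Q\in\mathcal P_k,\ Q(0)=1\}$.

**Lemma 5.** *For $0<r\le1$,*
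$$G_\mu(x)\le C\kappa_r(x)\big(1+\mu(B(x,r))\,\omega(r)/\lambda\big).$$
*Moreover, $\int_E\kappa_r\,d\mu\le\dim\mathcal P_k$ for every set $E$ of diameter at most $r$.*

*Proof.* Split $f\in\mathbb H$ at frequency $|\xi|=1/r$. Let $Q$ be the degree-$k$ Taylor polynomial at $x$ of the low-frequency part. By Cauchy–Schwarz, for $|y|\le r$,
$$|f(x+y)-Q(y)|^2\le C\|f\|_{\mathbb H}^2\int\min\{1,(r|\xi|)^{2s}\}(1+|\xi|^2)^{-\alpha}d\xi\le C\omega(r)\|f\|_{\mathbb H}^2 .$$
We have $Q(0)^2\le\kappa_r(x)\Gamma^\mu_{x,r}(Q)$. Testing the constant polynomial gives $\kappa_r(x)\mu(B(x,r))\ge1$. Together these yield
$$f(x)^2\le C\kappa_r(x)\Big(\int f^2d\mu+\mu(B(x,r))\,\omega(r)\|f\|_{\mathbb H}^2\Big),$$
which proves the first claim.

For $x\in E$ we have $E\subset B(x,r)$. Thus $\kappa_r(x)\le\sum_jQ_j(x)^2$, where $(Q_j)$ is an orthonormal basis of the image of $\mathcal P_k$ in $L^2(\mu|_E)$. Integrating proves the second claim. ∎

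**Lemma 6.** *Let $\mathcal Q_R$ be the standard partition of $\mathbb R^d$ into cubes of side $R\le1$. Then*
$$\sum_{E\in\mathcal Q_R}\min\{1,\mu_n(E)R^{2\nu}/\lambda\}\le Cd_{stat}.$$

*Proof.* Fix $\psi\in C_c^\infty((-1,2)^d)$ equal to one on $[0,1]^d$, and let $\psi_E$ be its copy rescaled to $E$. Divide the cubes into $3^d$ families, each with disjoint supports.

Within one family, let $f=\sum a_E\psi_E$. Its squared Sobolev norm of any fixed integer order $j$ is at most $CR^{d-2j}\sum a_E^2$. Hölder's inequality in the frequency domain then gives $\|f\|_{\mathbb H}^2\le CR^{-2\nu}\sum a_E^2$. Also, $\|f\|_n^2\ge\sum a_E^2\mu_n(E)$.

By the max–min principle, the $j$th largest eigenvalue of $\Sigma$ is at least $cR^{2\nu}$ times the $j$th largest mass in the family. Sum $t/(t+\lambda)$ over the eigenvalues $t$, and then sum over the families. ∎

### A.2 Two Sampling Lemmas

The first lemma is the standard leverage sampling argument, in the form that we need.

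**Lemma 7.** *Suppose $d_{stat}\le D$ with $D\ge2$, and $G_{\mu_n}(x_i)\le Cu_i$ for all $i$. Put $\bar u=n^{-1}\sum u_i$. Then $m\ge C'(1+\bar u)\log(D/\delta)$ independent draws proportional to $u_i$ succeed with probability at least $1-\delta$.*

*Proof.* We use Theorem 3.1 of Minsker (2017), in the form obtained in its proof. Let $X_j$ be independent, centred, self-adjoint matrices with $\|X_j\|\le b$, and suppose $V=\sum\mathbb EX_j^2$ satisfies $\|V\|\le v$. Then, for $t^2\ge v+bt/3$,
$$\mathbb P\Big(\Big\|\sum X_j\Big\|>t\Big)\le14\,\frac{\operatorname{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

Let $z_i=(\Sigma+\lambda)^{-1/2}K_{x_i}$. If the $j$th draw is $i$, put $Y_j=(\bar u/u_i)\,z_i\otimes z_i$. Then $\|Y_j\|\le C\bar u$. The mean $A=\mathbb EY_j=\Sigma(\Sigma+\lambda)^{-1}$ has norm at most one and trace $d_{stat}$.

For $X_j=(Y_j-A)/m$ we may take $b=v=(1+C\bar u)/m$, and $V\preceq vA$. Hence $\|m^{-1}\sum Y_j-A\|\le1/2$ with probability at least $1-\delta$. If $f$ vanishes at the selected points, testing this inequality on $(\Sigma+\lambda)^{1/2}f$ gives $\|f\|_n^2\le\frac12(\|f\|_n^2+\lambda\|f\|_{\mathbb H}^2)$. Now apply (2). ∎

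**Lemma 8 (Hidden targets).** *Present $n$ items to a selector in uniformly random order. Let $\mathcal C_l$ be disjoint classes of items, with identical reports within each class. Let $\mathcal T_1,\dots,\mathcal T_J$ be disjoint nonempty subsets of $\bigcup_l\mathcal C_l$, called targets. Suppose that*

- *the targets together occupy at most a fraction $\theta\le1/2$ of each class;*
- *every nonempty $\mathcal T_b\cap\mathcal C_l$ has at least $\log(2J)$ items.*

*If $m\le J\log(2J)/(80\theta)$, then some target is missed entirely with probability at least $2/3$.*

*Proof.* Condition on the ordered reports, the class at each position, and the selector's randomness. The selected items of the different classes are then independent uniform subsets of fixed sizes $m_l$.

Put $\pi_l=m_l/|\mathcal C_l|$ and $t_{bl}=|\mathcal T_b\cap\mathcal C_l|$. Since $\sum_{b,l}\pi_lt_{bl}\le\theta m$, at least half of the targets satisfy $\sum_l\pi_lt_{bl}\le\log(2J)/40$. For such a target, $\pi_l\le1/40$ whenever $t_{bl}>0$. As $t_{bl}\le|\mathcal C_l|/2$, it is missed with probability at least
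$$\prod_{l:\,t_{bl}>0}(1-2\pi_l)^{t_{bl}}\ge\exp\Big(-4\sum_l\pi_lt_{bl}\Big)\ge(2J)^{-1/10}.$$

Indicators of independent uniform subsets are negatively associated. In particular, the probability that several increasing events on disjoint coordinates all occur is at most the product of their probabilities (Joag-Dev and Proschan, 1983). So all targets are hit with probability at most $(1-(2J)^{-1/10})^{\lceil J/2\rceil}$. This is at most $(\log16)/10$ for $J\le8$, and at most $\exp(-(2J)^{9/10}/4)$ for $J>8$. Both bounds are below $1/3$. ∎

## B FOLDED GRIDS

### B.1 Construction

Write $y=(z,y')\in\mathbb C\times\mathbb R^{d-2}$ and $P(y)=\operatorname{Im}z^s$. For $0\le j<2s$, define
$$F_j(y)=(|z|e^{\mathrm i\pi j/s},y'),\qquad v_j=(e^{\mathrm i\pi(j+1/2)/s},0).$$
Then $|F_j(y)|=|y|$, $P(F_j(y))=0$ and $P(v_j)=(-1)^j$. For a polynomial $\phi$ of degree below $2s$, exactness of the trapezoidal rule gives
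$$\bar\phi(y):=\frac1{2s}\sum_j\phi(F_j(y))=\frac1{2\pi}\int_0^{2\pi}\phi(e^{\mathrm it}z,y')\,dt.\tag{4}$$

Fix $\eta\le1/10$, sufficiently small in terms of $d$ and $k$. A *block of radius $N$* is specified by *patches* $B(c_l,a_l)$ such that
$$c_l\in\mathbb Z^d,\qquad |c_l|\le\eta N,\qquad 1/\eta\le a_l\le N-|c_l|,$$
and the enlarged balls $B(c_l,a_l/\eta)$ are disjoint. Start with a unit mass at each point of $\mathbb Z^d\cap B(0,N)$, and modify every patch as follows.

- For $0<|y|\le a_l$, split the mass at $c_l+y$ equally among the points $c_l+F_j(y)$.
- Split the mass at $c_l$ equally among the points $c_l+v_j$.

We call $c_l+v_j$ a *marked point of type $j$*. Every atom has mass at least $1/(2s)$, with equality at marked points. The total mass is of order $N^d$ and does not depend on the patches.

### B.2 Marked Points Have Almost Equal Moments

**Lemma 9.** *Let $x=c+v_j$ be a marked point of a block $\beta$ of radius $N$. For $r\le1/(2\eta)$, the form $\Gamma^\beta_{x,r}$ depends only on $j$ and $r$. For $r>1/(2\eta)$ and $u=\min\{r,N\}$,*
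$$\Big|\Gamma^\beta_{x,r}(Q)-\int_{B(0,u)}Q^2\Big|\le C\eta\int_{B(0,u)}Q^2\qquad(Q\in\mathcal P_k),$$
*where $C$ depends only on $d$ and $k$.*

*Proof.* In the first case $B(x,r)\subset B(c,1/\eta)$, and on this ball all patches agree up to translation.

In the second case, normalize $\int_{B(0,u)}Q^2=u^d$ and put $\phi=Q(\cdot-x)^2$. By scaling and the equivalence of norms on $\mathcal P_k$, we have $0\le\phi\le C$ and $|\nabla\phi|\le C/u$ on $B(x,3u)$. Also $1/u\le2\eta$.

The value $\Gamma^\beta_{x,r}(Q)$ lies between the integrals of $\phi\,d\beta$ over the two sets
$$E=B(c,t)\cap B(0,N),\qquad t=r\pm1 .$$
Fix either set. Since $|x|\le2\eta N$ and $2\le4\eta r$,
$$B(x,(1-4\eta)u)\subset E\subset B(x,(1+4\eta)u).$$
Comparing lattice sums with integrals over these two balls, with error $O(u^{d-1})$, gives
$$\sum_{y\in\mathbb Z^d\cap E}\phi(y)=u^d+O(\eta u^d).$$
It remains to bound the changes caused by the patches.

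*The patch $B(c,a)$ containing $x$.* Put $t'=\min\{t,a\}$ and $\phi_c=\phi(c+\cdot)$, and note that $B(c,t')\subset E$. Folding preserves distances to $c$, so the change is
$$\sum_{y\in\mathbb Z^d,\ |y|\le t'}\big(\bar\phi_c(y)-\phi_c(y)\big)+O(1).$$
The degree of $\phi_c$ is at most $2k<2s$. By (4), $\bar\phi_c$ and $\phi_c$ have the same integral over $B(0,t')$. Both are bounded by $C$ and are $C/u$-Lipschitz on $B(0,2u)$. The change is therefore $O(u^{d-1})$.

*Other patches.* Suppose $B(c',a')$ meets $E\subset B(c,2u)$. Disjointness gives $a'/\eta\le|c-c'|\le2u+a'$. Hence $a'/\eta\le3u$ and $B(c',a'/\eta)\subset B(c,6u)$. Comparing volumes, the radii of all such patches satisfy $\sum(a')^d\le(6\eta u)^d$. They change the integral by $O(\eta^du^d)$ in total. ∎

From now on, fix $\eta\asymp\varepsilon$ small enough for the following to hold. Any two marked points of the same type, in blocks of the same radius, have forms within a factor $\sqrt{1+\varepsilon}$ at every $r$. A common rescaling of space or mass preserves this property.

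### B.3 Passing to a Sample

Let $\mu$ be a probability measure made of blocks with a common radius and scaling, at mutual distance greater than $r_0$. Suppose every atom has mass at least $\lambda$. Let $\mathcal E$ be the event
$$(1+\varepsilon)^{-1/2}\mu\le\mu_n\le(1+\varepsilon)^{1/2}\mu .$$
There are at most $1/\lambda$ atoms. The Chernoff bound therefore gives $\mathbb P(\mathcal E)\ge9/10$ when $n\ge C\lambda^{-1}\log(1/\lambda)$.

On $\mathcal E$, give every sample point at a marked atom of type $j$ the same report, namely the forms of $\mu$ at one fixed atom of that type. These reports are valid by the choice of $\eta$. Use exact reports in all other cases.

The event $\mathcal E$ depends only on the unordered sample, and given that sample the order is uniform. We can thus use Lemma 8 conditionally, with one class for each type.

## C PROOFS OF THE MAIN RESULTS

### C.1 Lower Bound—Proof of Theorem 1

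For small constants $c_1$ and $c_0$, chosen in that order, put
$$J=\lfloor c_0D\rfloor,\qquad R=(J\lambda)^{1/(2\nu)},\qquad N=c_1(J\lambda)^{-\gamma/d},\qquad\rho=R/N .$$
Since $J\lambda\le c_0$, we can ensure $R\le1/4$ and $N\ge4\eta^{-3}$. Taking $C$ large in (3) gives $J\asymp D$ and $\log(2J)\asymp\log D$.

We use two kinds of blocks of radius $N$. A *target block* has the single patch $B(0,N)$. A *decoy block* has a patch of radius $1/\eta$ at each point of $\lceil3\eta^{-2}\rceil\mathbb Z^d\cap B(0,\eta N)$. The number $M$ of these patches satisfies $M\ge4$ and $M\asymp(\eta^3N)^d$.

Take $J$ blocks of each kind, scale them by $\rho$, place their centres more than $r_0+2$ apart, and normalize to a probability measure $\mu$. Each marked atom has mass $w\asymp1/(JN^d)$, and no atom is lighter. Since $\gamma(d+2s)/d=1-s/\nu$,
$$w\rho^{2s}\asymp\frac{R^{2s}}{JN^{d+2s}}=c_1^{-(d+2s)}\lambda .$$
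Fix a smooth cutoff $\chi$ equal to one on $B(0,1/2)$ and supported in $B(0,1)$. Choose $c_1$ so that
$$w\rho^{2s}>2\lambda\max\{1,\|P\chi\|_{\mathbb H}^2\}.\tag{5}$$
In particular $w\ge\lambda$, so Section B.3 applies. We work on $\mathcal E$.

*The statistical dimension is small.* Each block has empirical mass at most $1/J$ and diameter at most $4R\le1$. Apply Lemma 5 with degree $\lceil\nu\rceil$ in place of $k$ and with $r=4R$. For this degree $\omega(r)=r^{2\nu}$, so $\mu_n(B(x,r))\omega(r)\le C\lambda$ at every data point. Integrating over each block gives
$$d_{stat}\le CJ,\tag{6}$$
which is at most $D$ for small $c_0$.

*Every target must be hit.* Let $\mathcal T_b$ consist of the sample points at the marked atoms of the $b$th target block. Translate $P\chi$ to the centre of that block. The resulting function vanishes at every sample point outside $\mathcal T_b$ and has absolute value $\rho^s$ on $\mathcal T_b$. By (2) and (5), a selection that misses $\mathcal T_b$ fails.

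*Some target is missed.* The targets occupy at most a fraction $\theta=2/M$ of each class. Each target meets each class in at least $n\lambda/2\ge\log(2J)$ items. By Lemma 8, some target is missed with conditional probability at least $2/3$ whenever
$$m\le JM\log(2J)/160 .$$
The right side has order $D^{1-\gamma}\lambda^{-\gamma}\log D$, and $\frac9{10}\cdot\frac23=\frac35$. ∎

### C.2 Upper Bound—Proof of Theorem 2

Valid reports are accurate within a factor of two. Lemma 5 and the bound $G_{\mu_n}(x)\le K(x,x)/\lambda$ therefore give
$$G_{\mu_n}(x_i)\le Cu_i,\qquad u_i\le\min\{1/\lambda,\,2\kappa_{r_i}(x_i)\}.$$
By Lemma 7, it suffices to bound $\bar u=\sum_rU_r$, where $U_r=n^{-1}\sum_{i:r_i=r}u_i$.

A cube of side $r$ splits into boundedly many sets of diameter at most $r$. By Lemma 5, it contributes at most $C$ to $U_r$. It also contributes at most its mass divided by $\lambda$. Hence Lemma 6 gives $U_1\le CD$.

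For $r<1$, maximality of $r_i=r$ implies $\mu_n(B(x_i,2r))\ge c\lambda/\omega(r)$. So $x_i$ is within distance $2r$ of a cube of $\mathcal Q_r$ with mass at least $c'\lambda/\omega(r)$. Call such cubes heavy. Then $U_r$ is at most $C$ times the number of heavy cubes. Counting them first globally, and then within each cube of dyadic side $R\in[r,1]$, gives
$$U_r\le C\frac{\omega(r)}\lambda,\qquad U_r\le C\sum_{E\in\mathcal Q_R}\min\Big\{\Big(\frac Rr\Big)^d,\ \frac{\mu_n(E)\,\omega(r)}{\lambda}\Big\}.\tag{7}$$

If $\nu>s$, choose $R\asymp r^{(d+2s)/(d+2\nu)}$, so that $\omega(r)\asymp(R/r)^dR^{2\nu}$. By (7) and Lemma 6,
$$U_r\le C\min\{r^{2s}/\lambda,\ Dr^{-\zeta}\},\qquad\zeta=\frac{2d(\nu-s)}{d+2\nu}.$$
Sum the two geometric series on either side of their crossing point. Since $\zeta/(2s+\zeta)=\gamma$ and $D\le1/\lambda$, we obtain $\bar u\le CD^{1-\gamma}\lambda^{-\gamma}$.

If $\nu\le s$, take $R=r$ to get $U_r\le CD\,\omega(r)/r^{2\nu}$. Heavy cubes exist only when $\omega(r)\ge c'\lambda$, which forces $\log(2/r)\le C\log(1/\lambda)$. Summing over these scales proves the other two cases. ∎

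For a design in $B(0,1)$ we also have $U_r\le Cr^{-d}$. Using exact reports of order $\lceil\nu\rceil$ then recovers the classical bound
$$d_{stat}\le C\bar u\le C\sum_r\min\{r^{-d},r^{2\nu}/\lambda\}\le C\lambda^{-d/(2\alpha)}.\tag{8}$$

### C.3 Prediction Risk—Proof of Theorem 3

**Part (a).** Take $D=C\lambda^{-d/(2\alpha)}$ as in (8). Then $D^{1-\gamma}\lambda^{-\gamma}\asymp m_0$, so Theorem 2 gives success with probability at least $1-\delta$. On that event,
$$\|(L_n+n\lambda I)^{-1}(K_n+n\lambda I)\|\le2 ,$$
so the squared bias grows by a factor of at most four. The variance does not grow, because $0\preceq L_n\preceq K_n$.

**Part (b).** Let $a=\eta^2/2$. For large $N$, take one block with central patch $B(0,aN)$. Add patches of radius $1/\eta$ at the $M\asymp N^d$ points of $\lceil3\eta^{-2}\rceil\mathbb Z^d$ whose norms lie in $[3\eta N/4,\eta N]$. Scale by $\rho=1/N$ and normalize to obtain $\mu$. Marked atoms have mass $w\asymp N^{-d}$.

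Let $f^*(y)=P(y)\chi(y/a)$. On the support of $\mu$, this function equals $(-1)^j\rho^s$ at $\rho v_j$ and vanishes elsewhere. Put
$$\Delta=w\rho^{2s}\asymp N^{-d-2s}.$$
Let $\mathbb V_N$ be the span of the $K_y$ over all atoms $y$ other than the points $\rho v_j$.

**Claim.** *For every $B_0$ and all sufficiently large $N$, each $g\in\mathbb V_N$ with $\|g\|_{\mathbb H}\le B_0$ satisfies $\int(g-f^*)^2d\mu\ge\Delta/4$.*

Suppose that functions $g_N$ violate the claim along a sequence $N\to\infty$. Pass to a weakly convergent subsequence with limit $g$. Since $\nu>s$, the compact Sobolev embedding gives convergence in $C^s(B(0,1))$.

Let $\Omega=\{a\le|y|\le1\}$. Outside the central patch, grid points move by at most $2\rho/\eta$. Hence each open ball inside $\Omega$ has $\mu$-mass bounded away from zero as $N\to\infty$. Since $f^*=0$ on $\Omega$ and $\Delta\to0$, it follows that $g=0$ on $\Omega$.

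Let $W$ be the group of order $2s$ generated by $z\mapsto\bar z$ and $z\mapsto e^{2\pi\mathrm i/s}z$. Define the bounded operator
$$\mathcal Af=\frac1{2s}\sum_{U\in W}\det(U)\,f\circ U$$
on $\mathbb H$. If $P(y)=0$, then $y$ is fixed by a reflection in $W$, so $\mathcal AK_y=0$. If $y\in\Omega$, then $\mathcal AK_y$ lies in $\mathbb H_\Omega=\overline{\operatorname{span}}\{K_x:x\in\Omega\}$. Every atom used in $\mathbb V_N$ is of one of these two kinds. Thus $\mathcal Ag_N\in\mathbb H_\Omega$, and by weak convergence $\mathcal Ag\in\mathbb H_\Omega$.

On the other hand, $\mathcal Ag$ vanishes on $\Omega$, so it is orthogonal to $\mathbb H_\Omega$. Therefore $\mathcal Ag=0$, and $\mathcal Ag_N\to0$ in $C^s(B(0,1))$.

In the plane $y'=0$, the function $\mathcal Ag_N$ vanishes on $s$ distinct lines through the origin. A homogeneous polynomial of degree below $s$ with this property is zero. So, in that plane, the Taylor polynomial of $\mathcal Ag_N$ of degree $s-1$ at the origin vanishes. It follows that
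$$\mathcal Ag_N(\rho v_0)=o(\rho^s).$$

However, $\int(g_N-f^*)^2d\mu<\Delta/4$ forces $|g_N-f^*|<\rho^s/2$ at every $\rho v_j$. The group $W$ permutes these points, and $\mathcal Af^*(\rho v_0)=\rho^s$. Hence $\mathcal Ag_N(\rho v_0)>\rho^s/2$. This contradiction proves the claim.

To finish, take $N=(T'\lambda)^{-1/(d+2s)}$ for a constant $T'$. Then $\Delta\asymp T'\lambda$ and $M\asymp(T')^{-d/(d+2s)}m_0$. Section B.3 applies for large $n$, and it allows $r_0=\infty$ because there is only one block. Use Lemma 8 with $J=1$ and $\theta=2/M$. If $m\le M\log2/160$, then with probability at least $3/5$ the event $\mathcal E$ holds and $\mathbb H_S\subset\mathbb V_N$.

On this event, $g=\mathbb E_e\hat f_S$ is the fit to noiseless responses. Comparing its objective value with that of zero gives $\lambda\|g\|_{\mathbb H}^2\le\|f^*\|_n^2\le CT'\lambda$. The claim with $B_0=\sqrt{CT'}$ yields
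$$R_n(\hat f_S)\ge\|g-f^*\|_n^2\ge\Delta/8\ge cT'\lambda .$$
For the full estimator, (8) and the choice of $\lambda$ give
$$R_n(\hat f)\le\lambda\|f^*\|_{\mathbb H}^2+\sigma^2d_{stat}/n\le C(1+\sigma^2)\lambda .$$
Taking $T'$ to be a large multiple of $(1+\sigma^2)T$ completes the proof. ∎

### C.4 Exact Reports—Proof of Theorem 4

Take $J=\lfloor c_0D\rfloor$ and $R=(J\lambda)^{1/(2\nu)}\le1/4$. We use a set $A\subset B(0,R)$ with $M=N^p$ points and minimum separation $\rho\asymp R/N$, chosen in one of two ways.

1. Let $p=\lfloor d/2\rfloor$, and let $A$ be a product of $p$ regular $N$-gons in orthogonal planes. Take the largest integer $N$ with $M\le c_1(J\lambda)^{-\gamma_p}$.
2. Let $p=d$, and let $A$ be a cubic grid. Take the largest integer $N$ with $M\le\min\{J,c_1(J\lambda)^{-\gamma_d}\}$.

Given $c_1$, a small $c_0$ and a large $C$ in (3) ensure $N\ge4$. In both cases $M$ is then comparable to its stated upper bound.

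For $x\in A$, form a multiset $A_x$ by keeping $x$ and moving every other point $y\in A$ to
$$x+\big(-\rho,\ \sqrt{|y-x|^2-\rho^2},\ 0,\dots,0\big).$$
The distances from $x$ are exactly the same in $A_x$ as in $A$. The function $f(x+y)=(y_1+\rho)\chi(y)$ has norm at most $C$, equals $\rho$ at $x$, and vanishes on the rest of $A_x$.

The design consists of $J$ copies of $A$ and $J$ sets of the form $A_x$, with each $x$ used at most $\lceil J/M\rceil$ times. Place these sets more than $r_0+2$ apart, and repeat every point $\lfloor n/(2JM)\rfloor$ times. Put any remaining inputs at one distant location, where they contribute at most one to $d_{stat}$. The argument for (6) gives $d_{stat}\le CJ+1\le D$.

The targets are the repeated points $x$ in the folded sets. Since $JM\le c_1/\lambda$, each target has at least $n/(4JM)\ge\log(2J)$ items. Its function $f$ satisfies
$$\|f\|_n^2\ge\frac{\rho^2}{4JM}\ge\frac{cR^2}{JM^{1+2/p}}\ge c\,c_1^{-1-2/p}\lambda .$$
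For small $c_1$, equation (2) shows that every target must be hit.

In the first construction, all points of $A$ have the same distance list, so the copies of $A$ and the targets form one class. In the second, we use one class for each $x\in A$. It contains $J$ ordinary locations and at most $2J/M$ targets. In both cases Lemma 8 applies with $\theta=2/M$. Every selector with $m\le JM\log(2J)/160$ therefore fails with probability at least $2/3$ for some ordering of the design. Substituting the two values of $M$ proves the lower bound, and Theorem 2 gives the final assertion. ∎
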